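# Exact Reconstruction of Tomographic Images from Few Views and a Faulty Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tomographic reconstruction by $L^1$ data fitting under a total variation constraint, when the detector has faulty pixels at unknown positions. Each of its $M$ pixels reads too high with probability $q_+$ and too low with probability $q_-$, in all views and by arbitrary amounts. For piecewise constant images with generic smooth convex edges and $q_\pm<1/2$, we prove that $M^{1/3}(\log M)^{10}$ random views give exact reconstruction with probability tending to one. The proportion of faulty pixels may thus be arbitrarily close to one. We also prove that the constant $1/2$ cannot be raised and that, when both kinds of fault occur, the exponent $1/3$ cannot be lowered.

*Keywords:* tomography, total variation, exact recovery, gross errors, ring artifacts, dual certificates.

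## 1 Introduction

When an inverse problem is replaced by an optimization model, one needs both an algorithm for the model and a reason to trust its solution. De Oliveira, Helou and Costa [1] gave a convergent string-averaging incremental subgradient method and applied it to few-view tomography. Their model fits the data in the $\ell_1$ norm, chosen to resist the large errors caused by dust and failed detector pixels, and bounds the total variation by that of the true image. Such errors affect the same detector position in every view and produce the familiar *ring artifacts*. Here we determine when the model removes them completely.

Write $e(\theta)=(\cos\theta,\sin\theta)$ and let $R_\theta v(t)$ be the integral of $v$ over the line $x\cdot e(\theta)=t$. The continuous form of the model is

$$
\min\ f(v):=\frac1N\sum_{j=1}^N\|R_{\theta_j}v-b_j\|_{L^1[-1,1]}\qquad\text{s.t.}\quad TV(v)\le TV(u),\quad v\ge0, \tag{1}
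$$

where:

**(i)** $v$ ranges over the space $\mathcal B$ of functions in $BV(\mathbb R^2)$ that vanish outside the unit disc $\mathbb D$, and $TV(v)=|Dv|(\mathbb R^2)$;

**(ii)** the true image is $u=\sum_{i=1}^m c_i\mathbf 1_{K_i}\ge0$, with $m\ge1$ and $c_i\ne0$. The convex sets $K_i$ may be nested. Their boundaries $\Gamma_i\subset\mathbb D$, the *edges*, are disjoint $C^\infty$ curves of positive curvature;

**(iii)** no arc of an edge lies on a conic, and the origin is neither a point nor a centre of curvature of an edge;

**(iv)** the detector $[-1,1]$ consists of $M$ equal intervals, the *pixels*. They have independent states $0,+1,-1$ with probabilities $q_0,q_+,q_-$, and $s(t)$ is the state at $t$. The angles $\theta_j$ are uniform on $[0,\pi)$, independent of each other and of the states;

**(v)** the data $b_j\in L^1$ satisfy $b_j=R_{\theta_j}u$ where $s=0$, and $s\,(b_j-R_{\theta_j}u)\ge0$ elsewhere.

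Assumption (iii) holds, for example, for almost every placement of analytic edges that are not ellipses. The error sizes in (v) may be chosen by an adversary who knows the image, the states and the angles. Problem (1) is not told which pixels are faulty.

With probability tending to one as $M\to\infty$, we prove the following.

- If $q_\pm<1/2$ and $M^{1/3}(\log M)^{10}\le N\le M^2$, then $u$ is the unique solution of (1), simultaneously for all data satisfying (v) (Corollary 4.8).
- If $q_\pm>0$, $N\to\infty$ and $N=o(M^{1/3})$, then $u$ does not solve (1) for any data whose errors are non-zero on the faulty pixels. The bound $1/2$ is also sharp (Theorem 5.1).

The cube root comes from rays tangent to an edge. Suppose such a ray lands within distance $\rho$ of the border between two pixels of opposite states. Blurring the edge by $\rho$ on an arc of length $1/N$ then gains about $\rho^{3/2}/N$ in that view and loses about $N\rho^2$ in the others. The smallest such distance is about $1/(NM)$, so gain and loss balance when $N^3\approx M$.

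The success of total variation with few views has long been observed [2, 3]. Rigorous results include recovery of wavelet-sparse images from a number of views proportional to the sparsity, up to logarithms [4], and exact recovery of images with axis-parallel edges from Fourier data by anisotropic total variation [5]. For isotropic total variation, De Castro, Duval and Petit [6] prove stability of the edges under a non-degenerate source condition, and describe the search for identifiability conditions as mostly open. These results concern exact data or small noise.

Exact correction of gross errors is known for random or incoherent finite-dimensional systems [7, 8, 9], even when almost all measurements are corrupted [8]. Quantile row-action methods [10] have been tested on faulty detector channels [11]. Exactness of $L^1$ fitting in image restoration was studied in [12, 13], convergence rates under impulsive noise in [14], and numerical ring removal with total variation in [15]. We know of no earlier exact recovery theorem for (1) with corrupted data.

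Two ingredients of our proof are standard: a dual variable that equals the sign of the error on the corrupted set [7, 8, 9], and the Bregman distance of total variation [16]. The main new ingredient is a logarithmic term in the dual variable, concentrated near the tangent rays, which prevents the edges from blurring.

Section 2 gives a deterministic criterion for recovery. Section 3 defines the dual variable, and Section 4 verifies the criterion. Section 5 proves the negative results, and Section 6 contains final comments.

## 2 Preliminary theory

Positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on $u$, on $q_\pm$ and on a fixed parameter $\Lambda$. They never depend on $M$, $N$, the data or $v$. A *profile* is a bounded Borel function $p(\theta,t)$. Its backprojections are

$$
R^*p(x)=\frac1\pi\int_0^\pi p(\theta,x\cdot e(\theta))\,d\theta,\qquad R_N^*p(x)=\frac1N\sum_{j=1}^Np(\theta_j,x\cdot e(\theta_j)).
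$$

By the filtered backprojection formula [20], every $\psi\in C_c^\infty(\mathbb D)$ equals $R^*p$ on $\overline{\mathbb D}$ for a smooth profile $p$. We use slicing and the Sobolev–Poincaré inequality for $BV$ functions [21], and three probabilistic inequalities [22, 23].

- *Hoeffding.* If $V_k$ are independent and centred, with $|V_k|\le z_k$, then $\mathbb P(|\sum V_k|\ge x)\le2\exp(-x^2/(2\sum z_k^2))$.
- *Bernstein.* If $|V|\le z$, the mean of $N$ independent copies of $V$ is within $C(\sqrt{x\,\mathbb EV^2/N}+zx/N)$ of $\mathbb EV$, except with probability $2e^{-x}$.
- *Dvoretzky–Kiefer–Wolfowitz.* The empirical distribution function of $N$ independent samples is uniformly within $x$ of the true one, except with probability $2e^{-2Nx^2}$.

**Coordinates near the edges.** Let $\Gamma=\bigcup\Gamma_i$, $\sigma_i=\operatorname{sgn}c_i$ and $e^\perp=e'$. Let $H_i$ be the support function of $K_i$. Then $\Gamma_i$ is parametrized by $\gamma_i=H_ie+H_i'e^\perp$ and has radius of curvature $r_i=H_i+H_i''$. Its centres of curvature are $H_i'e^\perp-H_i''e$, so by (iii) all critical points of $H_i$ are non-degenerate. The *tangent offsets* of $\Gamma_i$ in the view $\theta$ are $H_i(\theta)$ and $-H_i(\theta+\pi)$.

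Fix $d_0>0$ so small that the maps

$$X_i(\alpha,d)=\gamma_i(\alpha)+d\,e(\alpha),\qquad \alpha\in\mathbb R/2\pi\mathbb Z,\quad |d|\le d_0,$$

are diffeomorphisms onto disjoint *tubes* in $\mathbb D\setminus\{0\}$. Their Jacobians are $r_i+d$. Let $T$ be the union of the tubes. We drop the index $i$ when working in one tube. For a bounded Borel function $G$, and for $\delta>0$, put

$$
\|G\|_*=\sup_T|G|+\|G\|_{L^2(\mathbb D)},\qquad \Delta G(\alpha,d)=G(X(\alpha,d))-G(X(\alpha,0)),\qquad P_\delta(d)=\frac{|d|}{\sqrt{|d|+\delta}}.
$$

Fix $\kappa\in C_c^\infty(-d_0,d_0)$ with $0\le\kappa\le1$ and $\kappa=1$ on $[-d_0/2,d_0/2]$. We also regard $\kappa(d)$ as a function on the plane, zero outside $T$.

**The Bregman distance.** Let $\eta_0$ be the divergence of the vector field that equals $\sigma_i(1-d^2)\kappa(d)e(\alpha)$ in the tubes and zero elsewhere. Then $\eta_0\in C_c^\infty(\mathbb D)$ and $\int\eta_0u=TV(u)$. For $v\in\mathcal B$ and $h=v-u$, define

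$$
B=TV(v)-\int\eta_0v,\qquad Y=\frac1N\sum_j\int_{\{s=0\}}|R_{\theta_j}h|\,dt .
$$

Let $\nu=|Dv|$. In a tube write $-Dv=\sigma(n_1e+n_2e^\perp)\nu$, so that $n_2^2\le2(1-n_1)$. If $0\le\zeta\le1-d^2$, then $1-\zeta n_1\ge\max\{d^2,(1-n_1)/2\}$. Integration by parts therefore gives

$$
\nu(\mathbb R^2\setminus T)+\int_T\big(d^2+(1-n_1)+n_2^2\big)\,d\nu\lesssim B\le 2\,TV(v). \tag{2}
$$

**Decomposition of a perturbation.** The set $O=\{x:\operatorname{dist}(x,\Gamma)>d_0/2\}$ has $m$ bounded components. Choose $a\in\mathbb R^m$ so that $\tilde h=h-\sum a_i\mathbf 1_{K_i}$ has mean zero on each of them. Put

$$
\mu_i(\alpha)=\int\kappa\,(r_i+d)\,\tilde h(X_i(\alpha,d))\,dd,\qquad \|\mu\|_1=\sum_i\int|\mu_i|\,d\alpha .
$$

Thus $a$ records changes of contrast and $\mu$ records displacements of the edges. For bounded Borel $G$,

$$
\int Gh=\sum_ia_i\int_{K_i}G+\int(1-\kappa)G\tilde h+\sum_i\int G(\gamma_i)\mu_i\,d\alpha+Q(G), \tag{3}
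$$

where

$$Q(G)=\sum_i\iint\Delta G\;\kappa\,(r_i+d)\,\tilde h\;d\alpha\,dd.$$

On each half-tube $\{d>0\}$ or $\{d<0\}$ we use the coordinate $y=|d|$ and the function $Z=\sigma\operatorname{sgn}(d)\,\tilde h$. Its positive and negative parts are $Z_\pm$. Integrals involving $Z$ or $y$ are summed over all half-tubes.

**Lemma 2.1.** *Let $\omega=\vartheta P_\tau$ with $\vartheta,\tau\in(0,1]$. With constants depending only on $u$:*

*(a) $\|\tilde h\|_{L^2(O)}+\iint(y|Z|+Z_-)\lesssim B$, and $\int|Z(\alpha,y)|\,d\alpha\lesssim TV(v)$ for almost every $y$.*

*(b) $\int y\,\omega(y)\,d\nu\lesssim\iint\omega|Z|+B$.*

*(c) If $W(\alpha,d)$ is periodic and uniformly Lipschitz in $\alpha$, and $|W|\le\Omega(|d|)$, then*

$$\Big|\iint\partial_\alpha W\;\kappa\,(r+d)\,\tilde h\Big|\lesssim\iint\Omega|Z|+\int\Omega|n_2|\,d\nu .$$

*Proof.* On $O$ we have $D\tilde h=Dv$, and $\tilde h$ vanishes outside $\mathbb D$. The $L^2$ bound follows from the Sobolev–Poincaré inequality and (2). On an open half-tube,

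$$-D_yZ=\frac{n_1}{r+d}\,\nu,\qquad |D_\alpha Z|=|n_2|\,\nu .$$

The $L^1$ norm and the variation of $Z$ on $\{d_0/2<y<d_0\}$ are $O(B)$. Hence its trace satisfies $\int|Z(\alpha,d_0)|\,d\alpha\lesssim B$. Almost everywhere,

$$Z(\alpha,y)=Z(\alpha,d_0)-D_yZ(\alpha,\cdot)\big((y,d_0)\big).$$

Taking absolute values gives the bound for fixed $y$, and also $\iint y|Z|\lesssim B+\int y^2d\nu\lesssim B$. Taking negative parts and using $(n_1)_-\le1-n_1$ gives $\iint Z_-\lesssim B$.

For (b), let $S(y)=\int_0^y\omega$. Since $\omega(y)/y$ decreases, $y\omega(y)/2\le S(y)\le1$. The same formula gives

$$\iint\omega Z=O(B)+\int\frac{S\,n_1}{r+d}\,d\nu\ge c\int y\omega\,d\nu-CB .$$

For (c), integrate by parts in $\alpha$ for almost every $d$. ∎

The next theorem reduces recovery to four conditions, none of which involves the sizes of the errors.

**Theorem 2.2.** *Given $C_0\ge1$, there are $\varepsilon,c>0$, depending only on $u$ and $C_0$, with the following property. Fix angles and states. Let $p$ be a profile, let $G=R_N^*p-\eta_0$, and let $\omega$ be as in Lemma 2.1. Then*

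$$
\Lambda\big(f(v)-f(u)\big)+TV(v)-TV(u)\ge c\,\|v-u\|_{L^1}^2 \tag{4}
$$

*for all data satisfying (v) and all $v\in\mathcal B$ with $TV(v)\le2\,TV(u)$, provided that the conditions below hold.*

**Condition 1 (Signs).** *$p=\Lambda s$ where $s\ne0$, and $|p|\le\Lambda-1$ where $s=0$.*

**Condition 2 (Size).** *$\|G\|_*\le\varepsilon$.*

**Condition 3 (Visibility).** *$\|\mu\|_1+|a|\le C_0(Y+B)$ for all $v\in\mathcal B$.*

**Condition 4 (Resistance to blurring).** *In each tube $\Delta G=\bar G+\partial_\alpha W$, with $W$ periodic and uniformly Lipschitz in $\alpha$, and*

$$|\bar G|\le2\varepsilon,\qquad \sigma\operatorname{sgn}(d)\,\bar G\le-\omega(d)+\varepsilon|d|,\qquad W^2\le\varepsilon^2|d|\big(\omega(d)+|d|\big).$$

*Proof.* Where $s\neq0$, assumption (v) gives $|R_{\theta_j}v-b_j|-|R_{\theta_j}u-b_j|\ge-sR_{\theta_j}h$. By Condition 1, it follows that $\Lambda(f(v)-f(u))\ge Y-\int hR_N^*p$. Since $\int\eta_0h=TV(v)-TV(u)-B$, the left side of (4) is at least

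$$Y+B-\int Gh .$$

We first bound $Q(G)$. Let $E=\iint\omega\kappa(r+d)Z_+\ge0$. By Lemma 2.1(a) and (b),

$$\iint\omega|Z|+\int y\omega\,d\nu\lesssim E+B.$$

The contribution of $\bar G$ to $Q(G)$ is at most

$$-E+C\varepsilon\iint(y|Z|+Z_-)\le-E+C\varepsilon B .$$

For the contribution of $W$, use Lemma 2.1(c) with $\Omega=\varepsilon\sqrt{y(\omega+y)}$. We have $\Omega\le\varepsilon(\omega+y)$ and $\Omega|n_2|\le\varepsilon(y\omega+y^2+n_2^2)$, so this contribution is at most $C\varepsilon(E+B)$. For small $\varepsilon$ we conclude that $Q(G)\le C\varepsilon B$.

Now (3) and Conditions 2 and 3 give, for small $\varepsilon$,

$$\int Gh\le C\varepsilon(|a|+\|\mu\|_1+B)\le\tfrac12(Y+B).$$

It remains to compare $Y+B$ with $\|h\|_{L^1}^2$. When $TV(v)\le2\,TV(u)$, both $B$ and $|a|$ are bounded. Splitting at $y=\rho$ in Lemma 2.1(a) gives $\iint|Z|\lesssim\rho+B/\rho$ for every $\rho>0$. Hence $\|h\|_{L^1}\lesssim|a|+\sqrt B$, and $\|h\|_{L^1}^2\lesssim|a|+B\lesssim C_0(Y+B)$. ∎

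## 3 Proposed certificate

In this section and the next, $q_\pm<1/2$. Equivalently, $|q_+-q_-|<q_0$. We take $M$ large and set

$$
L=\log M,\qquad \tau=M^{-4/3}L^{-8},\qquad \ell=M^{-1/3}L^{-4},\qquad P=P_\tau .
$$

We assume that $M^{1/3}L^{10}\le N\le M^2$. These choices give

$$
N\ell\ge L^6,\qquad \ell^2\tau^{-1/2}=L^{-4},\qquad M\tau=\ell L^{-4},\qquad \tau\le\ell^2. \tag{5}
$$

Choose a smooth profile $p_0$ with $R^*p_0=\eta_0$, and fix any

$$\Lambda\ge\Lambda_0:=\frac{\|p_0\|_\infty+2}{q_0-|q_+-q_-|}.$$

With the principal branch of the logarithm, define

$$
g(t)=\operatorname{Re}\big[e^{-\mathrm i\pi/4}\log(\tau-\mathrm it)\big],\qquad p_1(\theta,t)=\sum_i\sigma_i\big[g(t-H_i(\theta))+g(-t-H_i(\theta+\pi))\big].
$$

On $[-2,2]$ we have $|g|\lesssim L$, $|g'(t)|\le|\tau-\mathrm it|^{-1}$ and $|g''|\le\tau^{-2}$. Put $\bar p=p_0+L^{-2}p_1$. The certificate is

$$
p(\theta,t)=\begin{cases}\Lambda s(t),& s(t)\ne0,\\[2pt] \big(\bar p(\theta,t)-\Lambda(q_+-q_-)\big)/q_0,& s(t)=0.\end{cases} \tag{6}
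$$

Its expectation over the states is $\bar p$. The term $L^{-2}p_1$ tends to zero uniformly, but its backprojection is steep across the edges. It will supply the function $\omega$ in Condition 4.

## 4 Recovery analysis

Here *with high probability* means with probability tending to one as $M\to\infty$, uniformly in the stated range of $N$. We need four lemmas. The first describes the effect of a single view on curves parallel to an edge.

**Lemma 4.1.** *Fix an edge and an angle $\theta$. Let $\chi(\alpha)$ be supported in an arc $I$, with supremum norm and total variation $O(1)$. Let $\xi(t)$ be Borel with $|\xi|\lesssim1$. Put*

$$V(d)=\int\chi(\alpha)\,\xi\big(X(\alpha,d)\cdot e(\theta)\big)\,d\alpha,\qquad \varphi_I(\theta)=\operatorname{dist}(\theta+\pi\mathbb Z,I).$$

*(a) $|V(d)-V(d')|\lesssim|d-d'|^{1/2}$ and $|V(d)-V(0)|\lesssim|d|/\varphi_I(\theta)$.*

*(b) Let $0<\delta\le1$. If $\xi$ is smooth with $|\xi'|\lesssim\delta^{-1}$ at distance less than $\delta$ from the two tangent offsets, then $|V(d)-V(0)|\lesssim P_\delta(d)$.*

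*(c) If in addition $|\xi''|\lesssim\delta^{-2}$ there, and $\chi$ is smooth with $|\chi^{(n)}|\lesssim\delta^{-n}$ for $n=1,2$, then $|V''(d)|\lesssim\delta^{-3}$ for $|d|\le\delta/2$.*

*Proof.* For smooth $\xi$, the function $\Phi=\xi(X\cdot e(\theta))$ satisfies

$$\partial_d\Phi=-\frac{\cot(\alpha-\theta)}{r+d}\,\partial_\alpha\Phi. \tag{7}$$

Split $V=V_{\rm in}+V_{\rm out}$ using a smooth cutoff in $\alpha$ that equals one within distance $\beta$ of $\theta+\pi\mathbb Z$ and vanishes beyond distance $2\beta$. Then $|V_{\rm in}|\lesssim\beta$.

By (7) and integration by parts, $V_{\rm out}$ is Lipschitz with constant $O(1/\beta)$. This bound involves no derivative of $\xi$. It extends to Borel $\xi$ by mollification, because $\alpha\mapsto X\cdot e(\theta)$ has only two critical points. The choices $\beta=c|d-d'|^{1/2}$ and $\beta=\varphi_I(\theta)/2$ give (a).

For $|d|\ge\delta/2$, (b) follows from (a). For $|d|\le\delta/2$, take $\beta=c\sqrt\delta$. Then $V_{\rm in}$ only involves points $t$ within $|d|+C\beta^2<\delta$ of a tangent offset. So $|V_{\rm in}'|\lesssim\beta/\delta$, and $|V'|\lesssim\delta^{-1/2}$.

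For (c), keep this splitting. We have $|V_{\rm in}''|\lesssim\delta^{-2}$. In $V_{\rm out}$ apply (7) twice. Each integration by parts costs a factor $O(\delta^{-1}\beta^{-1})=O(\delta^{-3/2})$. ∎

**Lemma 4.2.** *In every tube, $\sigma\operatorname{sgn}(d)\,\Delta(R^*p_1)\le-cP(d)+CL|d|$.*

*Proof.* We have $R^*p_1=\sum\sigma_iF_i$, where

$$F_i(x)=\frac1\pi\int_0^{2\pi}g(z(\theta))\,d\theta,\qquad z(\theta)=x\cdot e(\theta)-H_i(\theta).$$

Suppose first that $\operatorname{dist}(x,\Gamma_i)$ is bounded below. In the integral for $\nabla F_i$, insert the identity

$$1=\frac{z^2+z'^2}{|x-\gamma_i(\theta)|^2}.$$

The first resulting term is bounded, since $|zg'(z)|\le1$. In the second, write $z'g'(z)=(g(z))'$ and integrate by parts. This gives $|\nabla F_i|\lesssim L$.

Now let $x=X_i(\alpha,d)$ with $|d|$ below a small constant. Write $z=d-\Psi$. The function $\Psi\ge0$ vanishes only at $\theta=\alpha$, and $\Psi''(\alpha)=r+d$. Near $\alpha$, the variable $w=\operatorname{sgn}(\theta-\alpha)\sqrt\Psi$ satisfies

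$$\cos(\theta-\alpha)\,d\theta=\big(\sqrt{2/(r+d)}+O(|w|)\big)\,dw .$$

Angles away from $\alpha$ contribute $O(1)$ to $\partial_dF_i$, and $\int_{|w|\le1}|w|\,|g'(d-w^2)|\,dw\lesssim L$. Therefore

$$\partial_dF_i=\frac1\pi\sqrt{\frac2{r+d}}\int_{\mathbb R}g'(d-w^2)\,dw+O(L).$$

Since $\int_{\mathbb R}(\tau-\mathrm id+\mathrm iw^2)^{-1}dw=\pi e^{-\mathrm i\pi/4}(\tau-\mathrm id)^{-1/2}$, the last integral equals

$$-\pi\operatorname{Re}(\tau-\mathrm id)^{-1/2}\le-\frac{\pi}{\sqrt2}\,(|d|+\tau)^{-1/2}.$$

Combining the two cases gives $\sigma\,\partial_d(R^*p_1)\le-c(|d|+\tau)^{-1/2}+CL$ throughout each tube. Integrate from $0$ to $d$. ∎

**Lemma 4.3.** *Let $F$ be continuous on $\overline{\mathbb D}\times[0,\pi]$, and let $\iota$ be one of the three states. Then*

$$A(x)=\frac1N\sum_jF(x,\theta_j)\mathbf 1\{s(x\cdot e(\theta_j))=\iota\}-\frac{q_\iota}\pi\int_0^\pi F(x,\theta)\,d\theta$$

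*satisfies $\|A\|_*\to0$ in probability.*

*Proof.* Since $A$ is bounded and $0\notin T$, it suffices to prove uniform convergence on $\{|x|\ge r_0\}$ for each fixed $r_0>0$. By uniform continuity, we may take $F$ to be the indicator of an interval $J$ of angles.

With high probability, the proportion of views in every interval is within $N^{-1/3}$ of its expectation. Condition on such views. For $|x|\ge r_0$, the angles that send $x$ to the $k$th pixel form at most two intervals, of length $O((r_0M)^{-1/2})$. So the proportion $w_k(x)$ of views that lie in $J$ and send $x$ to this pixel is $O_{r_0}(M^{-1/9})$. Also $\sum_kw_k(x)\le1$.

Let $s_k$ be the state of the $k$th pixel. By Hoeffding's inequality, $|\sum_kw_k(x)(\mathbf 1\{s_k=\iota\}-q_\iota)|$ exceeds a fixed tolerance with probability at most $2\exp(-c'M^{1/9})$, where $c'>0$ depends on $r_0$ and the tolerance. The vector $(w_k(x))_k$ is constant on each face of an arrangement of $N(M+1)$ lines. There are polynomially many faces, so a union bound finishes the proof. ∎

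Let $\mathcal T$ be the open set of pairs $(x,\theta)\in\Gamma\times\mathbb R/\pi\mathbb Z$ for which the line through $x$ with normal $e(\theta)$ is tangent to no edge. For each $x$, only finitely many angles are excluded. For $w\in C_c(\mathcal T)$ define

$$w^\sharp(x,\theta)=w(x,\theta)-\sum_{x'\ne x}w(x',\theta),$$

where the sum is over the other points of $\Gamma$ on that line. Extended by zero, $w^\sharp$ is continuous.

The next lemma is the only place where conics are excluded. Following chords from a point of a convex curve is a classical technique in geometric tomography [17]. The duality step resembles the characterization of amenability in [18], and the last step is a differential version of an argument familiar from Segre's theorem on ovals [19].

**Lemma 4.4.** *There is $w\in C_c(\mathcal T)$, $w\ge0$, such that $\int_0^\pi w^\sharp(x,\theta)\,d\theta>0$ for every $x\in\Gamma$.*

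*Proof.* Suppose not. The Hahn–Banach theorem in $C(\Gamma)$ then gives a non-zero measure $\mathfrak m\ge0$ with

$$\iint w^\sharp\,d\theta\,d\mathfrak m\le0\qquad\text{for all non-negative }w\in C_c(\mathcal T). \tag{8}$$

Let $x_0$ be a point of $\operatorname{supp}\mathfrak m$ farthest from the origin, and let $l_0$ be the line through $x_0$ orthogonal to $x_0$. Lines close to $l_0$ meet $\operatorname{supp}\mathfrak m$ only near $x_0$.

If $l_0$ were transversal to $\Gamma$ at $x_0$, these lines would meet $\Gamma$ only once near $x_0$. Then (8) would force $\mathfrak m=0$ near $x_0$, which is false. So $l_0$ is tangent. Consequently there is an open arc $I$ around $x_0$ such that a line through two points of $I$ contains no other point of $\operatorname{supp}\mathfrak m$.

For distinct $\alpha,\beta\in I$, let $D(\alpha,\beta)=\det(\gamma'(\alpha),\gamma(\beta)-\gamma(\alpha))>0$. If $\alpha$ is fixed, the angle of the chord satisfies

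$$|d\theta|=\frac{D(\beta,\alpha)}{|\gamma(\beta)-\gamma(\alpha)|^2}\,d\beta .$$

Applied to weights supported on these chords, (8) says that

$$D(\beta,\alpha)\,\mathfrak m(d\alpha)\,d\beta\le D(\alpha,\beta)\,d\alpha\,\mathfrak m(d\beta)\quad\text{on }I\times I.$$

The excluded chords form a null set for both sides. Exchanging $\alpha$ and $\beta$ gives equality. Hence $\mathfrak m$ has a density $\varrho$ on $I$, and $\varrho(\alpha)D(\beta,\alpha)=\varrho(\beta)D(\alpha,\beta)$ almost everywhere. As $\mathfrak m(I)>0$, we have $\varrho>0$ almost everywhere. Writing $D_{jk}=D(\alpha_j,\alpha_k)$, we obtain

$$D_{12}D_{23}D_{31}=D_{21}D_{32}D_{13}$$

for almost all triples, and then for all triples by continuity.

Fix $\alpha_1\neq\alpha_2$ and let $D_0=\det(\gamma(\alpha_2)-\gamma(\alpha_1),\gamma(\alpha_3)-\gamma(\alpha_1))$. Direct differentiation gives

$$\frac{\partial}{\partial\alpha_3}\log\frac{D_{13}D_{23}}{D_0^2}=\frac1{D_0}\Big(\frac{D_{21}D_{32}}{D_{23}}-\frac{D_{12}D_{31}}{D_{13}}\Big)=0 .$$

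The quantities $D_{13},D_{23},D_0$ are affine functions of $\gamma(\alpha_3)$ that vanish on three distinct lines. So an arc of $\Gamma$ lies on a conic, contrary to (iii). ∎

We now verify the four conditions for the profile (6).

**Proposition 4.5.** *Condition 1 holds for large $M$. For every fixed $\varepsilon>0$, Condition 2 holds with high probability.*

*Proof.* We have $\|\bar p-p_0\|_\infty\lesssim1/L$. Condition 1 follows from the choice of $\Lambda$. For Condition 2, replace $\bar p$ by $p_0$ in (6), at a cost $O(1/L)$, and apply Lemma 4.3 to each state. ∎

**Proposition 4.6.** *There is a constant $C_0$ for which Condition 3 holds with high probability.*

*Proof.* Let $\xi=O(1)$ be a profile that vanishes within a fixed distance $\rho$ of all tangent offsets, and let $F=R_N^*\xi$. By Lemma 4.1(b), the integral of $\Delta F$ over any arc is $O_\rho(|d|)$. So $\Delta F$ is the sum of its mean in $\alpha$ and a derivative $\partial_\alpha W$, where both the mean and $W$ are $O_\rho(|d|)$. Lemma 2.1 and (2) give $|Q(F)|\le C_\rho B$. If $\xi$ also vanishes on the faulty pixels, then $|\int Fh|\lesssim Y$, and (3) yields

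$$
\Big|\sum_ia_i\int_{K_i}F+\sum_i\int F(\gamma_i)\mu_i\,d\alpha\Big|\le C_\rho(Y+B). \tag{9}
$$

*Displacements.* The image of the measure $\mu\,d\alpha$ on $\Gamma$ under $x\mapsto x\cdot e(\theta)$ has density $A_\theta(t)=\sum_x\hat\mu(x)$. Here $x$ runs over the points of $\Gamma$ on the line $(\theta,t)$, and $\hat\mu=\mu/|\gamma'\cdot e(\theta)|$. With $w$ from Lemma 4.4, take

$$\xi(\theta,t)=\mathbf 1\{s(t)=0\}\,\operatorname{sgn}A_\theta(t)\sum_xw(x,\theta).$$

This profile is allowed in (9), because $w$ has compact support in $\mathcal T$. For each $x$ on the line, $|A_\theta|\ge|\hat\mu(x)|-\sum_{x'\ne x}|\hat\mu(x')|$. Hence

$$|A_\theta|\sum_xw(x,\theta)\ge\sum_x|\hat\mu(x)|\,w^\sharp(x,\theta).$$

Integrate over $\{s=0\}$ and average over the views. This gives

$$\sum_i\int F(\gamma_i)\mu_i\,d\alpha\ge\sum_i\int|\mu_i|\,\frac1N\sum_jw^\sharp(\gamma_i,\theta_j)\mathbf 1\{s(\gamma_i\cdot e(\theta_j))=0\}\,d\alpha .$$

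By Lemmas 4.3 and 4.4, with high probability the inner average is bounded below by a positive constant on all of $\Gamma$. So (9) gives

$$\|\mu\|_1\le C_1(|a|+Y+B). \tag{10}$$

*Contrasts.* Choose $\psi_k\in C_c^\infty(\mathbb D\setminus\Gamma)$ with $\int_{K_i}\psi_k$ equal to $1$ for $i=k$ and to $0$ otherwise. Write $\psi_k=R^*\xi_k$. Multiply $\xi_k$ by continuous cutoffs that vanish within $\rho$ of the tangent offsets and increase to one off these offsets as $\rho\downarrow0$. Only finitely many tangent lines pass through any point. By Dini's theorem, the backprojections converge uniformly to $\psi_k$.

Given $\varepsilon'>0$, fix $\rho$ small and multiply also by $\mathbf 1\{s=0\}/q_0$. By Lemma 4.3, the resulting profile has $\|F-\psi_k\|_*\le\varepsilon'$ with high probability. Applying (9) for each $k$ gives

$$|a|\le C\varepsilon'(|a|+\|\mu\|_1)+C_\rho(Y+B).$$

Choose $\varepsilon'$ small and combine this with (10). None of the events used depends on $v$. ∎

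**Proposition 4.7.** *There is $c_*>0$ such that, for every fixed $\varepsilon>0$, Condition 4 holds with high probability for $\omega=c_*L^{-2}P$.*

*Proof.* Fix an edge. Take a smooth non-negative partition of unity in $\alpha$, with bounded overlap, whose members $\chi$ are supported in arcs $I$ of length $O(\ell)$ and satisfy $\int\chi\ge c\ell$ and $|\chi^{(n)}|\lesssim\ell^{-n}$ for $n\le2$. For one member $\chi$ and a profile $\xi$, put

$$U[\xi](\theta,d)=\int\chi(\alpha)\Big[\xi\big(\theta,X(\alpha,d)\cdot e(\theta)\big)-\xi\big(\theta,X(\alpha,0)\cdot e(\theta)\big)\Big]d\alpha .$$

Write $\bar U[\xi]$ for its mean over $\theta\in[0,\pi)$ and $U_N[\xi]$ for its mean over the views.

Let $\delta(\theta)$ be the least distance from a tangent offset in the view $\theta$ to an endpoint of a pixel. Split

$$p-\bar p=\xi^{\rm reg}+\xi^{\rm exc},\qquad \xi^{\rm reg}=\mathbf 1\{\delta(\theta)\ge\tau\}\,(p-\bar p).$$

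Then

$$
\int\chi\,\Delta G\,d\alpha=L^{-2}\bar U[p_1]+U_N[\xi^{\rm exc}]+\bar U[\xi^{\rm reg}]+(U_N-\bar U)[\bar p+\xi^{\rm reg}]. \tag{11}
$$

We shall show that the last three terms are $O(L^{-5/2}\ell P(d))$.

Call a profile *tame* if it is $O(1)$ and, at distance less than $\tau$ from the tangent offsets, it is smooth in $t$ with first and second derivatives $O(\tau^{-1})$ and $O(\tau^{-2})$. Both $\bar p$ and $\xi^{\rm reg}$ are tame. For a tame profile, Lemma 4.1 gives

$$|U|\lesssim\min\{\ell,\ P(d),\ |d|/\varphi_I(\theta)\}. \tag{12}$$

Integrating separately over $\{\varphi_I\le\ell\}$ and its complement, and using $\tau\le\ell^2$, we get

$$
\int|U|\,d\theta\lesssim\ell P+L|d|,\qquad \int U^2d\theta\lesssim\ell P^2+\min\{d^2/\ell,\ \ell|d|\}\lesssim\ell P^2. \tag{13}
$$

Moreover, by Lemma 4.1(a) and (c), $U/P$ is $\frac12$-Hölder in $d$ on each side of zero, with constant $M^{O(1)}$. In Steps 2 and 3 it therefore suffices to treat a net of $M^{O(1)}$ values of $d$, with an additional error $P/M$.

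*Step 1: views with a tangent ray close to a pixel endpoint.* The critical points of each $H_i$ are non-degenerate. So each tangent offset, as a function of a uniform angle, has density at most $C\sum|t-t_c|^{-1/2}$, the sum being over finitely many values $t_c$. Summing over the pixel endpoints gives

$$\mathbb P(\delta(\theta)<x)\lesssim Mx+\sqrt x .$$

As $N\le M^2$, with high probability $\delta(\theta_j)\ge M^{-6}$ for all $j$. A dyadic decomposition gives

$$\mathbb E\Big[\sqrt{\tau/\delta(\theta)}\ \mathbf 1\{M^{-6}\le\delta(\theta)<\tau\}\Big]\lesssim M\tau+L\sqrt\tau\lesssim\ell L^{-4}.$$

By Lemma 4.1(b), $|U[\xi^{\rm exc}]|\lesssim P_{\delta(\theta)}\le P\sqrt{\tau/\delta(\theta)}$ when $\delta(\theta)<\tau$. Markov's inequality now shows that, with high probability,

$$|U_N[\xi^{\rm exc}]|\lesssim L^{-3}\ell P(d). \tag{14}$$

This holds for all $d$ and $\chi$, and also when $\chi$ is restricted to a subarc.

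*Step 2: averaging over the pixels.* Let $\xi_k$ now denote the restriction of $\xi^{\rm reg}$ to the $k$th pixel. The variables $\bar U[\xi_k]$ are independent and centred. Let $z_k$ be the maximum of $|\bar U[\xi_k]|$ over the three states of that pixel. For any choice of states and signs, $\sum\pm\xi_k$ is tame. Hence (13) gives

$$\sum_kz_k\lesssim\ell P+L|d| .$$

Suppose that $|d|\ge M^{-5/6}$, so that $P$ is comparable to $\sqrt{|d|}$. A point of $T$ is sent to a given pixel by a set of angles of measure $O(M^{-1/2})$. Thus $z_k\lesssim\ell M^{-1/2}$, and

$$\sum_kz_k^2\lesssim(\ell P)^2\Big(\frac{M^{-1/2}}{\sqrt{|d|}}+\frac{LM^{-1/2}}{\ell}\Big)\lesssim(\ell P)^2M^{-1/12}.$$

Suppose instead that $|d|<M^{-5/6}$, so that $|d|\lesssim M^{-5/12}P$ and $\sum z_k\lesssim\ell P$. Put $\delta_1=M^{-3/4}$. The angles for which a tangent offset is within $\delta_1$ of the $k$th pixel have measure $O(\sqrt{\delta_1})$. For these we use $|U|\lesssim P$. For all other angles, Lemma 4.1 gives $|U[\xi_k]|\lesssim\min\{|d|/\sqrt{\delta_1},\,|d|/\varphi_I\}$. Therefore

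$$z_k\lesssim\sqrt{\delta_1}\,P+\frac{\ell|d|}{\sqrt{\delta_1}}+L|d|\lesssim\ell P\,L^4M^{-1/24}.$$

In both cases $\sum z_k^2\lesssim(\ell P)^2M^{-1/25}$. By Hoeffding's inequality, $|\bar U[\xi^{\rm reg}]|\le M^{-1/100}\ell P$ except with probability $2\exp(-cM^{1/50})$. A union bound covers the net and all $\chi$.

*Step 3: sampling the views.* Condition on the states. Apply Bernstein's inequality with $x=CL$, taking $C$ large enough for the union bound. By (12), (13) and (5), with high probability

$$\big|(U_N-\bar U)[\bar p+\xi^{\rm reg}]\big|\lesssim\ell P\Big(\sqrt{\frac L{N\ell}}+\frac L{N\ell}\Big)\lesssim L^{-5/2}\ell P$$

for all $d$ and $\chi$.

*Step 4: construction of $\bar G$ and $W$.* Put

$$G_\chi(d)=\frac{\int\chi\,\Delta G\,d\alpha}{\int\chi\,d\alpha},\qquad \bar G=\sum_\chi\chi\,G_\chi .$$

By Proposition 4.5, $|\bar G|\le2\varepsilon$ with high probability. By (11), Steps 1–3 and Lemma 4.2, for large $M$,

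$$\sigma\operatorname{sgn}(d)\,\bar G\le-cL^{-2}P+CL^{-1}|d|+CL^{-5/2}P\le-c_*L^{-2}P+\varepsilon|d| ,$$

where $c_*=c/2$.

Each function $\chi(\Delta G-G_\chi)$ has integral zero, so it has a primitive in $\alpha$ supported in $I$. Let $W$ be the sum of these primitives. Then $\Delta G=\bar G+\partial_\alpha W$, and

$$|W|\lesssim\sup_{\chi,J}\Big|\int_J\chi\,\Delta G\,d\alpha\Big|,$$

where $J$ ranges over subarcs of $I$. The bounds (12) and (14) apply to $\chi\mathbf 1_J$. Since $N\ell\ge L^6$, Bernstein's inequality shows that with high probability every interval of length $\ell$ contains $O(N\ell)$ views. Summing (12) over the views, and using $|\Delta\eta_0|\lesssim|d|$ and $|G|\lesssim1$, we obtain

$$|W|\lesssim\min\{\ell,\ \ell P+L|d|\}.$$

If $|d|\ge\sqrt\ell$, then $W^2\lesssim\ell d^2$. If $|d|<\sqrt\ell$, then by (5)

$$W^2\lesssim|d|P\big(\ell^2\tau^{-1/2}+L^2\sqrt{|d|+\tau}\big)\lesssim L^{-4}|d|P .$$

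In both cases $W^2\le\varepsilon^2|d|(\omega+|d|)$ for large $M$. ∎

Our main result follows.

**Corollary 4.8 (Exact recovery).** *Assume (i)–(iv), let $q_+,q_-<1/2$, and fix $\Lambda\ge\Lambda_0$. There is $c>0$ such that, for*

$$M^{1/3}(\log M)^{10}\le N\le M^2,$$

*the following holds with probability tending to one as $M\to\infty$. For all data satisfying (v):*

*(a) inequality (4) holds for every $v\in\mathcal B$ with $TV(v)\le2\,TV(u)$;*

*(b) $u$ is the unique solution of (1);*

*(c) $u$ is the unique minimizer of $\Lambda f+TV$ over $\mathcal B$.*

*Proof.* Take $C_0$ from Proposition 4.6, and then $\varepsilon$ from Theorem 2.2. Propositions 4.5 and 4.7 give the remaining conditions. This proves (a), which implies (b). For (c), apply (a) to $u+t(v-u)$ with $t>0$ small, and use convexity. ∎

**Remark 4.9.** Part (c) shows that $TV(u)$ need not be known. Part (a) covers small additional noise and inexact solutions, such as the slightly infeasible iterates produced by methods like that of [1]. Suppose that the data are further perturbed by terms of mean $L^1$ norm $\epsilon_1$. Let $v$ have objective value at most $\epsilon_2$ above the optimum of the perturbed problem, and let $TV(v)\le TV(u)+\epsilon_3$ with $\epsilon_3\le TV(u)$. Then $f(v)-f(u)\le2\epsilon_1+\epsilon_2$, and so

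$$\|v-u\|_{L^1}\lesssim(\epsilon_1+\epsilon_2+\epsilon_3)^{1/2},$$

whatever the size of the gross errors.

## 5 Sharpness of the thresholds

**Theorem 5.1.** *Assume (i)–(iv) and one of the following:*

*(a) $q_+,q_->0$, $N\to\infty$ and $N=o(M^{1/3})$;*

*(b) $q_->1/2$;*

*(c) $q_+>1/2$ and $c_i<0$ for some $i$.*

*Then, with probability tending to one as $M\to\infty$, the image $u$ does not solve (1) for any data that satisfy (v) and have non-zero errors almost everywhere on the faulty pixels.*

*Proof.* For such data, dominated convergence gives the directional derivative

$$f'(u;h)=\frac1N\sum_j\int\big(\mathbf 1\{s=0\}\,|R_{\theta_j}h|-s\,R_{\theta_j}h\big)\,dt. \tag{15}$$

It suffices to find $h$ such that $u+h$ is feasible and (15) is negative.

In case (b) take $h=-u$, and in case (c) take $h=|c_i|\mathbf 1_{K_i}$. Given the views, (15) is a sum of $M$ independent terms of size $O(1/M)$. Its mean is $(1-2q_-)\int u$ in the first case and $(1-2q_+)\int h$ in the second. Both are negative constants, so Hoeffding's inequality applies.

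For case (a), note that $1/(NM)=o(\min\{M^{-1},N^{-4}\})$. We can therefore choose $\rho$ with

$$NM\rho\to\infty,\qquad M\rho\to0,\qquad N^4\rho\to0.$$

Put $\lambda=\rho^{1/4}$, so that $N\lambda\to0$. We work with the edge $\Gamma_1$. Let $A$ be a large constant, to be fixed below.

*Choice of a view.* Fix a closed interval of angles in $(0,\pi)$ on which $H'\ne0$. Call an angle $\theta$ in it *favourable* if $H(\theta)$ is within $\rho/A$ of a pixel endpoint $t_*$ that has state $\sigma_1$ on its right and state $-\sigma_1$ on its left.

By the law of large numbers, with high probability the favourable angles have measure comparable to $M\rho/A$. Since $NM\rho\to\infty$, with high probability some view is favourable. Let $\theta_j$ be the first one. Given the states, $j$ and $\theta_j$, the other angles have bounded densities. Since $N\lambda\to0$, with high probability none of them is within $2\lambda$ of $\theta_j$ modulo $\pi$.

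*The perturbation.* Take $\chi\in C_c^\infty(-1,1)$ equal to one near zero. Put $\phi(\alpha)=\rho\,\chi((\alpha-\theta_j)/\lambda)$, extended with period $2\pi$. Since $|\phi''|\lesssim\sqrt\rho$, the function $H+z\phi$ is the support function of a smooth convex set $K^z$ for every $|z|\le1$. Let

$$h=c_1\big(\tfrac12\mathbf 1_{K^1}+\tfrac12\mathbf 1_{K^{-1}}-\mathbf 1_{K^0}\big).$$

Then $u+h$ is the average of two non-negative images. The perimeter of a convex set is the integral of its support function, so $TV(u+h)\le TV(u)$. Thus $u+h$ is feasible.

*The other views.* For smooth $\xi$, let $J(z)=\int_{K^z}\xi(x\cdot e(\theta))\,dx$. Let $\Phi(\alpha,z)$ be the value of the integrand at the boundary point with normal $e(\alpha)$, and let $r^z=r+z(\phi+\phi'')$. Then

$$J'=\int\Phi\,\phi\,r^z\,d\alpha,\qquad r^z\partial_z\Phi=\big(\phi'-\phi\cot(\alpha-\theta)\big)\partial_\alpha\Phi .$$

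If $\phi\Phi$ vanishes near $\theta+\pi\mathbb Z$, integration by parts gives

$$J''=\int\Phi\,\Big[\phi^2-\phi'^2+\big(\phi^2\cot(\alpha-\theta)\big)'\Big]d\alpha. \tag{16}$$

Also $|\int\xi R_\theta h|\lesssim\sup|J''|$. Taking the supremum over $|\xi|\le1$, we obtain

$$\|R_{\theta_k}h\|_{L^1}\lesssim\rho^2/\lambda=\rho^{7/4}\qquad(k\ne j).$$

*The chosen view.* Write $t=H(\theta_j)+\rho y$. If $\xi$ vanishes for $|y|\le A$, then $\Phi$ vanishes for $|\alpha-\theta_j|\le c\sqrt{A\rho}$. So (16) gives

$$\int_{|y|>A}|R_{\theta_j}h|\,dt\lesssim A^{-1/2}\rho^{3/2}+\rho^{7/4}.$$

For $|y|\le A$, the chord of $K^z$ has length $(1+o(1))\sqrt{8r(\theta_j)\rho\,(z-y)_+}$. Hence, uniformly in this range,

$$R_{\theta_j}h=c_1\sqrt{8r(\theta_j)\rho}\,\big(k(y)+o(1)\big),\qquad k(y)=\tfrac12(1-y)_+^{1/2}+\tfrac12(-1-y)_+^{1/2}-(-y)_+^{1/2}.$$

The function $k$ is integrable, with $\int_0^\infty k=1/3$ and $\int_{-\infty}^0k=-1/3$.

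Since $M\rho\to0$, the window $|y|\le A$ lies in the two pixels adjacent to $t_*$. There $s=\sigma_1\operatorname{sgn}(y-y_*)$ for some $|y_*|\le1/A$. Moreover,

$$\int_{-A}^A\operatorname{sgn}(y-y_*)\,k(y)\,dy\to\tfrac23\qquad\text{as }A\to\infty.$$

For a sufficiently large fixed $A$, the $j$th integral in (15) is therefore at most $-c\rho^{3/2}$. We conclude that

$$f'(u;h)\le-\frac{c\rho^{3/2}}N+C\rho^{7/4}=\frac{\rho^{3/2}}N\,(-c+CN\lambda)<0$$

for large $M$. ∎

**Remark 5.2.** The assumption that each faulty pixel errs in one direction cannot be dropped. Suppose that, in some view, a tangent offset lies inside a faulty pixel, and that the error is allowed to change sign there. The same construction, with $y_*=0$ and $\rho\to0$, gives data for which $u$ does not solve (1), however large $N$ is.

## 6 Final comments

For the images considered here, the model of [1] removes ring artifacts exactly as long as neither kind of fault affects half of the detector. When both kinds occur, the threshold for the number of views is $M^{1/3}$, up to a logarithmic factor.

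The results are asymptotic, and we have not optimized the power of the logarithm. The image and the detector coordinate are continuous. Averaging the data over each pixel adds an error $O(1/M)$, which is covered by Remark 4.9 rather than by exact recovery.

Several cases remain open. The proof does not cover equally spaced angles, edges with inflection points, or elliptical edges. If only one kind of fault occurs, Corollary 4.8 applies but Theorem 5.1(a) does not, and fewer views may suffice.
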